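# A Midpoint Proof of Additive Faithfulness for Convex Functions under Full-Support Product Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Setting and Notation

The main theorem of the manuscript [1] says that, for independent coordinates, the best additive approximation of a convex function keeps every variable on which the function depends. Section 3 proves it by applying the midpoint inequality twice. The function need only be continuous and convex. The coordinates must have full support, as [1] tacitly assumes. Section 4 reproves the finite-sample selection theorems of [1], under the assumptions below, from one optimality inequality and one concentration lemma.

**Setting** (for Sections 4 and 5):

1. We observe $n\ge2$ independent copies of $(X,Y')$, where $X\in[-b,b]^p$ and $Y'=f_0(X)+\epsilon$. The vector of centered responses is $Y\in\mathbb R^n$.
2. The function $f_0$ involves only the coordinates in a set $S$ of size $s\geq 1$.
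3. *Column $k$* is the vector $(X_k^{(1)},\dots,X_k^{(n)})$.

**Assumptions** (labelled as in [1]):

- **A1** $X_S$ is independent of $X_{S^c}$.
- **A1′** A1 holds, and the $X_k$, $k\in S$, are mutually independent.
- **A2** $|f_0|\le B$.
- **A2′** A2 holds, and $f_0$ is convex and $L$-Lipschitz.
- **A3** $\epsilon$ is independent of $X$, and $\mathbb Ee^{\theta\epsilon}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

**Notation.** We put $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Inside these symbols a function stands for its vector of sample values. A bar denotes a sample mean, and

$$\eta_\delta=\sqrt{\frac{2\log(2/\delta)}{n}}.$$

A function $f$ *depends on coordinate $k$* if it takes different values at two points that differ only in that coordinate. For independent coordinates, the *main effect* of coordinate $k$ is

$$m_k(t)=\mathbb Ef(t,X_{-k})-\mathbb Ef(X).$$

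### 1.1 Reformulation

Let $K_k\subset\mathbb R^n$ be the cone of vectors with sum zero that arise by evaluating a convex function on column $k$. Identify $g\in K_k$ with its piecewise linear interpolant, extended linearly to $[-b,b]$. Its slopes satisfy $\beta_1\le\dots\le\beta_q$.

Two penalties appear in [1]:

$$J(g)=\|d\|_1=|\beta_1|+\sum_{j\ge 2}|\beta_j-\beta_{j-1}|\qquad\text{and}\qquad J(g)=\operatorname{Lip}(g)=\max_j|\beta_j|.$$

We allow either. Both are convex and positively homogeneous, and on $K_k$

$$\operatorname{Lip}(g)\le J(g)\le3\operatorname{Lip}(g).\tag{1.1}$$

Let $F_k\subset K_k$ be a closed convex set, determined by column $k$, that contains all sufficiently small nonnegative multiples of each $g\in K_k$. This covers $K_k$ itself. It also covers the sets obtained by adding the boundedness and Lipschitz constraints of [1], whether these are imposed at the sample points or on all of $[-b,b]$.

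For $\lambda>0$, the *full regression* minimizes

$$Q(f_1,\dots,f_p)=\frac12\Big\|Y-\sum_kf_k\Big\|_n^2+\lambda\sum_kJ(f_k),\qquad f_k\in F_k.\tag{1.2}$$

The *restricted regression* minimizes $Q$ under the further condition that $f_k=0$ for $k\notin S$. Both have solutions, since $Q$ is continuous and coercive. The loss is strictly convex in $\sum_kf_k$, so all restricted solutions have the same residual $r=Y-\sum_kf_k$. This residual has sum zero.

## 2 Two Ways in Which Faithfulness Can Fail

**Example 1** (a variant of Example 2 in [1]). Let $X$ be uniform on $[0,1]^2$ and let $f(x)=(x_1-\frac12)(x_2-\frac12)$. Both main effects vanish, although $f$ is convex in each variable separately. A proof must therefore use convexity in a direction oblique to the axes.

**Example 2.** Let $X_1$ be uniform on $[0,1]$, and let $X_2$ be independent of $X_1$ and uniform on $[0,\frac14]\cup[\frac34,1]$. Let $\psi$ be the convolution of $|z|$ with a smooth even probability density supported in $[-\frac12,\frac12]$. Then $\psi$ is smooth and convex, and $\psi(z)=|z|$ for $|z|\ge\frac12$. Put

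$$f(x)=\psi\big(x_1+4x_2-\tfrac52\big).$$

The slope of $f$ in $x_1$ is $-1$ when $x_2\le\frac14$ and $+1$ when $x_2\ge\frac34$. Hence $m_1=0$, although $f$ is smooth, convex and dependent on both coordinates.

So some condition on the support is necessary. The proof in [1] uses full support when it passes from a vanishing integral to a pointwise identity. Xu, Chen and Lafferty [2] explicitly assume a positive density.

## 3 Convexity Implies Additive Faithfulness

Throughout this section, $X_1,\dots,X_s$ are independent, each has support $[0,1]$, and $f:[0,1]^s\to\mathbb R$ is continuous and convex. No densities are assumed.

**Theorem 3.1.** *Under these assumptions, let $f_1,\dots,f_s$ minimize $\mathbb E|f(X)-\sum_kf_k(X_k)|^2$ over convex functions with $\mathbb Ef_k(X_k)=0$. Then $f_k(X_k)$ is almost surely constant if and only if $f$ does not depend on coordinate $k$. In particular, if $f$ depends on all coordinates, no $f_k$ is constant.*

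We first identify the minimizer. This is Lemma 3.1 of [1], and is the first-order part of the classical Hoeffding decomposition.

**Lemma 3.1.** *The minimum is attained exactly when $f_k(X_k)=m_k(X_k)$ almost surely for every $k$.*

*Proof.* Independence gives $\mathbb Ef_jf_k=0$ for $j\ne k$, and $\mathbb Eff_k=\mathbb Em_kf_k$. Therefore

$$\mathbb E\Big|f-\sum_kf_k\Big|^2=\mathbb Ef^2-\sum_k\mathbb Em_k^2+\sum_k\mathbb E|f_k-m_k|^2.\tag{3.1}$$

Each $m_k$ is feasible, because it is centered and is an average of convex functions. □

**Proposition 3.1.** *If $m_k$ is constant, then $f$ does not depend on coordinate $k$.*

*Proof.* Write points as $(t,y)$, with $t=x_k$ and $y\in D=[0,1]^{s-1}$. Fix $t_0,t_1\in[0,1]$ with midpoint $t_*$, and put $u=f(t_0,\cdot)$ and $v=f(t_1,\cdot)$. We must show that $u=v$.

The continuous function $u+v-2f(t_*,\cdot)$ is nonnegative by convexity. Its mean is zero because $m_k$ is constant. Since $X_{-k}$ has support $D$, it vanishes identically.

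The point $(t_*,y)$ is also the midpoint of $(t_0,y+h)$ and $(t_1,y-h)$. Hence, whenever $y\pm h\in D$,

$$u(y+h)+v(y-h)\ \ge\ 2f(t_*,y)\ =\ u(y)+v(y).\tag{3.2}$$

If $f$ is differentiable, as in [1], this finishes the proof. The left side of (3.2) is minimized at $h=0$, so $\nabla u=\nabla v$ in the interior of $D$. Thus $u-v$ is constant. Its mean is $m_k(t_0)-m_k(t_1)=0$, so $u=v$.

If $f$ is only continuous, we sum instead of differentiating. Rewrite (3.2) as $u(y+h)-u(y)\ge v(y)-v(y-h)$. Given $z,z'\in D$, take $h=(z'-z)/N$ and add these inequalities over $y=z+h,\dots,z+(N-1)h$. This gives

$$u(z')-u(z+h)\ \ge\ v(z'-h)-v(z).$$

Letting $N\to\infty$ yields $(u-v)(z')\ge(u-v)(z)$. As $z$ and $z'$ are arbitrary, $u-v$ is again constant, and so it is zero. □

*Proof of Theorem 3.1.* The function $m_k$ is continuous and $X_k$ has full support. By Lemma 3.1, $f_k(X_k)$ is therefore almost surely constant exactly when $m_k$ is constant. This holds if $f$ does not depend on coordinate $k$, and Proposition 3.1 gives the converse. □

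**Earlier proofs.** The two earlier proofs that I know are those of [1] and [2, Theorem 3.1]. Both differentiate under the integral sign at a face of the cube and show that a diagonal entry of the Hessian vanishes. Both then invoke the fact that the corresponding row of a positive semidefinite matrix must vanish. Inequality (3.2) replaces the interchange of limits, the Hessian and the matrix lemma.

The idea of exhibiting a nonnegative convexity gap with mean zero comes from [1]. The deduction $\nabla u=\nabla v$ is a relative of Mangasarian's observation [3] that a convex function has constant gradient on its set of minimizers. The telescoping sum is the usual device for showing that subgradients determine a convex function up to a constant.

Remark 3.1 of [2] expects smoothness to be unnecessary, and Theorem 3.1 confirms this for product distributions. The theorem of [2] also allows certain dependent covariates, which are not treated here.

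## 4 Deterministic Conditions

As in [1], we compare the full regression with the restricted one, following Wainwright's witness method [4]. No dual variables are needed.

Let $\widehat f$ be a restricted solution with residual $r$, and take $k\in S$ and $g\in F_k$. Replacing $\widehat f_k$ by $\widehat f_k+t(g-\widehat f_k)$, $0<t\le1$, cannot decrease $Q$. Use the convexity of $J$, divide by $t$, and let $t\downarrow0$ to obtain

$$\langle r,g-\widehat f_k\rangle_n\le\lambda\big(J(g)-J(\widehat f_k)\big).\tag{4.1}$$

**Theorem 4.1** (Deterministic). *Suppose that $\langle r,g\rangle_n<\lambda J(g)$ for all $k\notin S$ and all nonzero $g\in F_k$. Then the full and restricted regressions have the same solutions.*

*Proof.* For any feasible $f$, expand the square around $r$ and discard the quadratic term:

$$Q(f)-Q(\widehat f)\ \ge\ \sum_{k=1}^p\Big[\lambda J(f_k)-\lambda J(\widehat f_k)-\langle r,f_k-\widehat f_k\rangle_n\Big].$$

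The terms with $k\in S$ are nonnegative by (4.1). A term with $k\notin S$ is zero if $f_k=0$ and positive otherwise. Thus $\widehat f$ solves the full regression, and every full solution vanishes off $S$. □

Theorem 4.1 of [1] takes $J=\|d\|_1$ and assumes $|\langle r,\Delta_{k,j}\rangle_n|<\lambda$ for the hinge functions $\Delta_{k,j}(t)=(t-X_{k(j)})_+$, whose knots are the ordered sample points. This implies our hypothesis, because $g$ equals $\sum_jd_j\Delta_{k,j}$ plus a constant.

### 4.1 Probabilistic Condition: No False Positives

**Theorem 4.2.** *Assume A1, A2 and A3, and let*

$$\lambda>b(B+2\sigma)\sqrt{\frac{2\log(2np)}{n}}.\tag{4.2}$$

*With probability at least $1-2/n$, the hypothesis of Theorem 4.1 holds, so every solution of the full regression vanishes off $S$.*

*Proof.* Since $Q(\widehat f)\le Q(0)$, we have $\|r\|_n\le\|Y\|_n\le B+\|\epsilon\|_n$. By Lemma 5.2, this is at most $B+2\sigma$ with probability at least $1-1/n$.

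The residual is a function of the noise and the columns in $S$, so it is independent of each column $k\notin S$. Apply Lemma 5.1 to each such column with $\delta=1/(np)$. With total probability at least $1-2/n$, every $k\notin S$ and every nonconstant Lipschitz function $g$ satisfy

$$|\langle r,g(X_k)\rangle_n|\le b(B+2\sigma)\eta_\delta\operatorname{Lip}(g)<\lambda\operatorname{Lip}(g).$$

Now use (1.1). □

Hinges are $1$-Lipschitz, so the last display also gives the hinge inequalities of [1] for $k\notin S$. Theorem 4.2 of [1] requires a boundedness constraint and $\lambda\ge cb(sB+\sigma)\sqrt{s\log n\log(pn)/n}$. For a suitable absolute constant $c$, that bound implies (4.2).

### 4.2 Probabilistic Condition: No False Negatives

Under A1′, let $m_k$, $k\in S$, be the main effects of $f_0$, and set

$$\alpha=\min_{k\in S}\mathbb Em_k(X_k)^2.$$

Suppose that A2′ holds, that $f_0$ depends on every coordinate in $S$, and that each of these coordinates has support $[-b,b]$. Then Theorem 3.1, after rescaling, gives $\alpha>0$.

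**Theorem 4.3.** *Assume A1′, A2′ and A3, and suppose that the constraints force $\operatorname{Lip}(g)\le L$ on every $F_k$. Suppose also that*

$$3L\lambda+bL\big((s+2)B+\sigma\big)\sqrt{\frac{2\log(2ns^2)}{n}}<\alpha.\tag{4.3}$$

*With probability at least $1-3/n$, every restricted solution has $\widehat f_k\ne0$ for all $k\in S$.*

*If (4.2) also holds, then with probability at least $1-5/n$ every solution of the full regression has nonzero components exactly on $S$.*

*Proof.* We test optimality in the single direction $g_k=m_k-\bar m_k\in K_k$. The function $m_k$ is convex, $L$-Lipschitz and centered. Its range lies in an interval of length $2\min(B,bL)$. Hence

$$|m_k|\le2bL,\qquad\|g_k\|_n\le\min(B,bL),\qquad J(g_k)\le3L.$$

Take $\delta=1/(ns^2)$ and $\eta=\eta_\delta$. For distinct $j,k\in S$, each of the following fails with probability at most $\delta$:

$$
\begin{aligned}
&|\langle f_0,m_k\rangle_n-\mathbb Em_k^2|\le2bLB\eta, &\qquad &|\bar m_k|\le bL\eta,\\
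&|\langle\epsilon,g_k\rangle_n|\le bL\sigma\eta, &&\sup_{h\in F_j}|\langle g_k,h\rangle_n|\le bLB\eta.
\end{aligned}
$$

The first three are instances of (5.2). For the first, recall that $\mathbb Ef_0m_k=\mathbb Em_k^2$. For the third, condition on the covariates. The fourth is Lemma 5.1, which applies because $g_k$ has sum zero and is independent of column $j$.

There are $3s+s(s-1)\le3s^2$ events, so all hold with probability at least $1-3/n$. In that case,

$$\langle Y,g_k\rangle_n=\langle f_0,m_k\rangle_n-\bar f_0\,\bar m_k+\langle\epsilon,g_k\rangle_n\ \ge\ \alpha-bL(3B+\sigma)\eta.$$

Suppose that $\widehat f_k=0$. Applying (4.1) to a small positive multiple of $g_k$ gives $\langle r,g_k\rangle_n\le\lambda J(g_k)\le3L\lambda$. Therefore

$$\langle Y,g_k\rangle_n=\langle r,g_k\rangle_n+\sum_{j\in S\setminus\{k\}}\langle\widehat f_j,g_k\rangle_n\ \le\ 3L\lambda+(s-1)bLB\eta.$$

The two bounds together contradict (4.3). The final assertion follows from Theorems 4.1 and 4.2. □

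**Comparison with Theorem 4.3 of [1].** That theorem concerns the restricted regression, and passing to the full regression needs Theorem 4.2 there as here. Its hypothesis is

$$cL\max\Big(\lambda,\ b(B+\sigma)B\sigma\sqrt{s^5n^{-4/5}\log(sn)}\Big)<C_{\rm thresh}(f_0).\tag{4.4}$$

In its proof, the threshold is the least increase in population risk caused by deleting one component. By (3.1), this is at most $\alpha$.

The second term of (4.3) is at most $6bL(B+\sigma)s\sqrt{\log(sn)/n}$. So (4.4), with a suitable absolute $c$, implies (4.3) whenever $n\ge(B\sigma)^{-10}$. For fixed $B,\sigma>0$, smaller $n$ are absorbed by the unspecified constant in the failure probability $C/n$ of [1].

Up to logarithms, the rate $s^{5/2}n^{-2/5}$ thus becomes $sn^{-1/2}$. The argument also dispenses with the uniform risk bound, the covering numbers, and the inequalities of McDiarmid and Serfling used in [1].

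## 5 Supporting Technical Results

### 5.1 Concentration of Measure

Call $Z$ *$\tau$-subgaussian* if $\mathbb Ee^{\theta Z}\le e^{\theta^2\tau^2/2}$ for all real $\theta$. Hoeffding's lemma [5] states that a mean-zero variable with values in an interval of length $2\tau$ is $\tau$-subgaussian. For sums of independent variables, the parameters $\tau^2$ add.

Markov's inequality, optimized over $\theta$, gives

$$\mathbb Ee^{\theta W}\le2e^{\theta^2\tau^2/(2n)}\ \text{ for all }\theta>0\quad\Longrightarrow\quad\mathbb P(W>\tau\eta_\delta)\le\delta.\tag{5.1}$$

Since $e^{\theta|Z|}\le e^{\theta Z}+e^{-\theta Z}$, it follows that

$$Z\text{ is }(\tau/\sqrt n)\text{-subgaussian}\quad\Longrightarrow\quad\mathbb P(|Z|>\tau\eta_\delta)\le\delta.\tag{5.2}$$

The next lemma uses the standard integration by parts behind the Kantorovich–Rubinstein formula on the line.

**Lemma 5.1.** *Let $U_1,\dots,U_n$ be i.i.d. in $[-b,b]$. Let $w\in\mathbb R^n$ be independent of them, with $\sum_iw_i=0$. With probability at least $1-\delta$, every Lipschitz function $g$ on $[-b,b]$ satisfies*

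$$|\langle w,g(U)\rangle_n|\le b\,\|w\|_n\operatorname{Lip}(g)\,\eta_\delta.$$

*Proof.* Condition on $w$, and put

$$Z(t)=\frac1n\sum_iw_i\mathbf 1\{U_i>t\},\qquad W=\frac1{2b}\int_{-b}^b|Z(t)|\,dt.$$

Write $g(x)=g(-b)+\int_{-b}^bg'(t)\mathbf 1\{x>t\}\,dt$. Since $w$ has sum zero,

$$|\langle w,g(U)\rangle_n|=\Big|\int_{-b}^bg'(t)Z(t)\,dt\Big|\le2b\operatorname{Lip}(g)\,W.$$

For the same reason, $\mathbb EZ(t)=0$. By Hoeffding's lemma, $Z(t)$ is $(\tau/\sqrt n)$-subgaussian with $\tau=\|w\|_n/2$. Jensen's inequality now gives, for $\theta>0$,

$$\mathbb Ee^{\theta W}\le\frac1{2b}\int_{-b}^b\mathbb Ee^{\theta|Z(t)|}\,dt\le2e^{\theta^2\tau^2/(2n)}.$$

Apply (5.1). □

**Lemma 5.2.** *Under A3, $\mathbb P(\|\epsilon\|_n>2\sigma)\le1/n$.*

*Proof.* We may assume $\sigma>0$. For an independent standard normal variable $G$,

$$\mathbb Ee^{\epsilon^2/(4\sigma^2)}=\mathbb Ee^{\epsilon G/(\sqrt2\sigma)}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

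By independence and Markov's inequality, $\mathbb P(\sum_i\epsilon_i^2>4n\sigma^2)\le(\sqrt2/e)^n\le1/n$. □

## References

[1] Untitled manuscript on variable selection by convex additive models, with main section *Convex Functions are Additively Faithful*; Theorems 3.1 and 4.1–4.3.

[2] M. Xu, M. Chen and J. Lafferty. Faithful variable screening for high-dimensional convex regression. *Annals of Statistics* 44 (2016), 2624–2660. Numbering follows arXiv:1411.1805.

[3] O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters* 7 (1988), 21–26.

[4] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55 (2009), 2183–2202.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.
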